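# Uniform coverage of the second-order efficient empirical Bayes confidence interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshimori and Lahiri (2014) calibrated Cox's interval for a small area mean by means of an adjusted REML estimator of the model variance $A$. Their coverage error bound $O(m^{-3/2})$ holds $A>0$ and the level $1-\alpha$ fixed, and the expansion behind it breaks down as $A\to0$. We ask for the worst-case coverage of their interval. We prove that its miss probability is at most $\alpha(1+Cz_{\alpha/2}^6/m^2)$, uniformly over all $A\ge0$ and down to polynomially small $\alpha$, and that this order is sharp. On a fixed neighborhood of $A=0$ the interval is strictly conservative. The exponent $(1+z_{\alpha/2}^2)/4$ in the adjustment factor turns out to be exactly the smallest that gives uniform validity. The parametric bootstrap interval based on the Li–Lahiri estimator is not uniformly valid at the 90% level. In the balanced model, for large $m$ and the usual levels, the Yoshimori–Lahiri interval has at least nominal coverage for every $A$ if and only if the leverage of the area is at most the average leverage.

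## 1. Introduction

The model of Fay and Herriot (1979) relates direct survey estimates $y_i$ of $m$ small area means $\theta_i$ to known covariates $x_i\in\mathbb R^p$.

*The Fay–Herriot model.* Independently for $i=1,\dots,m$,

- Level 1: $y_i\mid\theta_i\sim N(\theta_i,D_i)$;
- Level 2: $\theta_i\sim N(x_i'\beta,A)$.

The sampling variances $D_i>0$ are known, while $\beta$ and $A\ge0$ are not. All probabilities refer to the joint law of $(y,\theta)$ at fixed $(\beta,A)$.

Morris (1983) required an empirical Bayes confidence interval to cover $\theta_i$ with probability at least $1-\alpha$ for every $(\beta,A)$. The direct interval $y_i\pm z\sqrt{D_i}$, with $z=\Phi^{-1}(1-\alpha/2)$, does so but borrows nothing from other areas. Cox (1975) estimated the hyperparameters in the Bayes credible interval, which leads to
$$(1-\hat B_i)y_i+\hat B_ix_i'\hat\beta\ \pm\ z\sqrt{\frac{\hat AD_i}{\hat A+D_i}},\qquad \hat B_i=\frac{D_i}{\hat A+D_i}.\tag{1.1}$$
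Such a Cox-type interval is always shorter than the direct one. With the usual estimators of $A$, its coverage error is of order $m^{-1}$.

Datta et al. (2002) and Diao et al. (2014) reduced this error by correcting $z$ analytically. Chatterjee, Lahiri and Li (2008) did so by a parametric bootstrap, for which Li and Lahiri (2010) supplied a strictly positive estimator of $A$. These intervals need not be shorter than the direct interval.

Yoshimori and Lahiri (2014) kept the form (1.1) and changed the estimator instead. They multiplied the residual likelihood by a factor that behaves like $A^{(1+z^2)/4}$ near zero, chosen to cancel the $m^{-1}$ term of the coverage. Their estimate of $A$ thus depends on the confidence level. Hirose (2017) gave a version that is not area specific, and Sen, Hirose and Lahiri (2025) found a matching prior. All three papers obtain a coverage error $O(m^{-3/2})$ for fixed $A>0$ and fixed $\alpha$.

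These results do not address Morris's requirement. The term being cancelled has size $1/(mA^2)$. It is therefore not small when $A$ is of order $m^{-1/2}$, which is where shrinkage is most useful. This raises the question studied here: *how low can the coverage of the Yoshimori–Lahiri interval be when $A$ ranges over all of $[0,\infty)$?*

Pointwise asymptotics are known to be unreliable near a boundary [Self and Liang (1987), Andrews (2000)]. Zhang, Ekvall and Molstad (2024), Ekvall and Bottai (2025) and Shedden and Ekvall (2026) obtained uniformly valid inference there, but for variance parameters rather than random effects. For random effects, Morris and Tang (2011) gave numerical evidence of good coverage for intervals built on an adjusted density. Burris and Hoff (2020) obtained exact coverage with intervals that improve on the direct one on average. We know of no earlier uniform result for (1.1).

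We show that the Yoshimori–Lahiri interval needs no repair. Its worst-case undercoverage is $O(m^{-2})$, which is smaller than the known pointwise bound. The reason is an exact inequality in the boundary limit problem. It holds precisely when the exponent of $A$ is at least $(1+z^2)/4$.

Section 2 lists notation and conditions. Section 3 states the results, and Section 4 discusses their limits. The theorems are proved in Appendix A from three lemmas, which are proved in Appendix B.

## 2. Notation and regularity conditions

The letter $a$ denotes a trial value of $A$.

- $X=(x_1,\dots,x_m)'$, $n=m-p$, and $q_i=x_i'(X'X)^{-1}x_i$ is the leverage of area $i$.
- $V_a=\operatorname{diag}(a+D_j)$ and $P_a=V_a^{-1}-V_a^{-1}X(X'V_a^{-1}X)^{-1}X'V_a^{-1}$.
- $L_{\rm RE}(a)=|X'V_a^{-1}X|^{-1/2}|V_a|^{-1/2}\exp(-y'P_ay/2)$.
- $\tilde\beta(a)$ is either the GLS estimator with weights $V_a^{-1}$ or the OLS estimator. All results hold for both.
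- $g_i(a)$ is the variance of $x_i'\tilde\beta(a)$ when $A=a$, and $\sigma_i^2(a)=aD_i/(a+D_i)$.
- $\tau(a)=2/\operatorname{tr}(P_a^2)$, and $\tau=\tau(A)$ is the asymptotic variance of REML.
- $s=A/\sqrt\tau$ is the distance of $A$ from zero in standard errors.
- $\gamma=D_i/A$ and $c=(1+z^2)/4$.

Given an adjustment factor $h_i$ that is free of $y$, put $\lambda_i=(\log h_i)'$ and let $\hat A$ maximize $h_iL_{\rm RE}$ on $[0,\infty)$. The associated Cox-type interval is (1.1) with $\hat\beta=\tilde\beta(\hat A)$. As in Hirose (2017), all GLS weights are evaluated at the same $\hat A$. The Yoshimori–Lahiri interval $I_i^{\rm YL}$ corresponds to
$$\lambda_i(a)=\frac{2}{a+D_i}+\frac{cD_i}{a(a+D_i)}+\frac12\operatorname{tr}(V_a^{-2})\,g_i(a).\tag{2.1}$$

*Regularity conditions.* For fixed $p$ and a fixed constant $\rho\ge1$:

- R1: $\operatorname{rank}(X)=p$ and $\max_jq_j\le\rho/m$;
- R2: $\max_jD_j\le\rho\min_jD_j$.

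No condition is placed on $A$.

We say that a factor has *index* $\nu\ge0$ if $\lambda_i(a)-\nu/a$ extends continuously to $[0,\infty)$ and is bounded in absolute value by $C_0/(a+D_i)$. Here $\nu$ and $C_0$ do not depend on $m$ or $i$. REML has index 0, and the Li–Lahiri factor $h_i(a)=a$ has index 1. At a fixed level, (2.1) has index $c$.

## 3. Worst-case coverage of the second-order efficient interval

Theorem 1 bounds the miss probability over the whole parameter space.

**Theorem 1.** *Let $\kappa>0$. Under R1–R2 there are positive constants $C,\eta,m_0$, depending only on $(p,\rho,\kappa)$, such that the following hold for all $m\ge m_0$, all $i$ and $\beta$, and all $\alpha\in[m^{-\kappa},1/2]$.*

*(i) If $0\le A<\eta D_i$, then $P(\theta_i\notin I_i^{\rm YL})<\alpha$.*

*(ii) If $A\ge\eta D_i$, then $|P(\theta_i\notin I_i^{\rm YL})-\alpha|\le C\alpha z^6/m^2$.*

The error bound is relative to $\alpha$. Bonferroni's inequality therefore gives simultaneous intervals, each shorter than its direct counterpart.

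**Corollary to Theorem 1.** *Fix $\alpha$ and compute every $I_i^{\rm YL}$ at level $1-\alpha/m$. Under R1–R2, for large $m$,*
$$\inf_{\beta,\,A\ge0}P(\theta_i\in I_i^{\rm YL}\text{ for all }i)\ge1-\alpha-C(\log m)^3/m^2 .$$

The next theorem describes what happens near the boundary. For independent standard normal variables $Z,Z'$, put
$$R_\nu(T)=\tfrac12\big(T+\sqrt{T^2+4\nu}\big),\qquad K_\nu(s)=P\{sZ^2\le z^2R_\nu(s+Z')\}.$$
The function $R_\nu$ gives the maximizer of a quadratic log-likelihood plus a logarithmic penalty. Chung et al. (2013) used the same form to approximate a penalized estimator of a standard deviation.

**Theorem 2.** *Assume R1–R2 and fix $\alpha\in(0,1/2]$. Let $I_i$ be the Cox-type interval for a factor of index $\nu$, and let $m\to\infty$.*

*(i) If $s\to s_0\in(0,\infty)$, then $P(\theta_i\in I_i)\to K_\nu(s_0)$.*

*(ii) The function $K_c$ decreases strictly from $1$ to $1-\alpha$ on $(0,\infty)$.*

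*(iii) If $\nu\ge c$, then $\inf_{A\ge0}P(\theta_i\in I_i)\to1-\alpha$. If $\nu<c$, then $\limsup_m\inf_{A\ge0}P(\theta_i\in I_i)<1-\alpha$.*

The following theorem shows that the Corollary fails if the factor is not allowed to change with the level. It also shows that second-order correctness alone does not imply uniform validity.

**Theorem 3.** *Assume R1–R2 and fix $\alpha\in(0,1/2]$.*

*(i) Let $I_1,\dots,I_m$ be Cox-type intervals at level $1-\alpha/m$, based on factors of any fixed index $\nu$. Then*
$$\limsup_m\inf_{A\ge0}P(\theta_i\in I_i\text{ for all }i)\le1/2.$$

*(ii) Let $I_i^*$ be (1.1) with the Li–Lahiri estimator, with $\pm z$ replaced by the exact equal-tailed parametric bootstrap quantiles. If $z^2<3$, in particular if $\alpha=0.1$, then*
$$\limsup_m\inf_{A\ge0}P(\theta_i\in I_i^*)<1-\alpha.$$

Finally, we ask when $I_i^{\rm YL}$ meets Morris's requirement with no error term. Put
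$$n_0=n-4-mq_i,\qquad \Lambda_i=\frac{n_0\,q_i\,(p-mq_i)}{n(n-2)}.$$
The inequality $n_0>0$ is the existence condition $m>(4+p)/(1-q_i)$ of Yoshimori and Lahiri (2014).

**Theorem 4.** *(i) For any fixed $m$, $\alpha$, $D_1,\dots,D_m$ and $X$ of rank $p$ with $n_0>0$,*
$$\lim_{A\to\infty}\frac{A}{D_i}\{P(\theta_i\in I_i^{\rm YL})-(1-\alpha)\}=z\phi(z)\Lambda_i.$$
*Hence the interval undercovers for large $A$ whenever $q_i>p/m$.*

*(ii) Assume R1 and $D_1=\dots=D_m$. Uniformly for $s\ge m^{1/20}$ and $\alpha\in[m^{-\kappa},1/2]$,*
$$\frac{P(\theta_i\in I_i^{\rm YL})-(1-\alpha)}{z\phi(z)}=\Lambda_i\gamma+\frac4{n^2}\big\{M_2\gamma^2+M_3\gamma^3+M_4\gamma^4+o(\gamma^2+\gamma^4)\big\},\tag{3.1}$$
*where*
$$M_2=1+c+\tfrac12mq_i(3c-2),\qquad M_3=6c-\tfrac23c^2-\tfrac56,\qquad M_4=(c+1)(c-\tfrac18).$$

*(iii) Assume R1 and $D_1=\dots=D_m$. There is $m_0$ such that, for $m\ge m_0$ and $10^{-8}\le\alpha\le0.19$, we have $P(\theta_i\in I_i^{\rm YL})\ge1-\alpha$ for all $\beta$ and $A\ge0$ if and only if $q_i\le p/m$.*

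**Remark 1.** In the balanced common mean model of Cox (1975), $q_i=p/m$. For large $m$ the interval then satisfies Morris's definition in every area, and it is shorter than the direct interval for every sample.

**Remark 2.** Both exponents in Theorem 1(ii) are sharp. In the balanced model take $A=2D_i$ and $\alpha=1/m$. The braces in (3.1) are then asymptotic to $-c^2/48$, and $z\phi(z)\sim\alpha z^2/2$. Hence
$$P(\theta_i\notin I_i^{\rm YL})-\alpha\sim\frac{\alpha z^6}{384\,m^2}.$$

**Remark 3.** Overcoverage near zero costs nothing in the order of the length. At $A=0$ and a fixed level, Lemma 2 shows that $I_i^{\rm YL}$ has length $O_p(m^{-1/4}\sqrt{D_i})$. At $A_1=D_i/\sqrt m$, the standard deviation of $\theta_i$ given $y$ is of this order. Any interval valid at $A_1$ must therefore have at least this order of length with probability bounded away from zero. The same then holds at $A=0$, because the likelihood ratio of $y$ has second moment $\prod_j(1-A_1^2/D_j^2)^{-1/2}=O(1)$.

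## 4. Concluding remarks

An adjustment designed to cancel one term of a pointwise expansion also protects the interval where that expansion fails. Its dependence on the confidence level is what makes simultaneous inference valid. The results are consistent with the simulations of Yoshimori and Lahiri (2014) and Hirose (2017), in which no reported coverage of $I_i^{\rm YL}$ is below the nominal level.

The constants $m_0$ and $\eta$ are not explicit, and we have not shown that Theorem 4(iii) holds for small $m$. Theorem 3(ii) proves that the bootstrap's shortfall does not vanish, but it gives no numerical size and makes no claim at the 95% level. Models with several variance components remain open.

## Appendix A. Proofs of the theorems

The intervals are equivariant under translation by $X\beta$. Rescaling $(y,A,D_j)$ preserves both (2.1) and the index of a factor. We may therefore take
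$$\beta=0,\qquad A+D_i=1.$$
Write $B=D_i$. Then $1+\gamma=1/A$, $B=\gamma/(1+\gamma)$ and $\tau\asymp1/m$.

For $\alpha\in[m^{-\kappa},1/2]$ we have $1/3<c=O(\log m)$ and $c\le z^2$. Mills' inequalities give
$$\alpha/5\le z\phi(z)\le2c\alpha.\tag{A.1}$$

An event is *negligible* if its probability is $O(m^{-N})$ for every $N$. We write $U=O_*(r)$ if, after a negligible event is removed, every $L^k$ norm of $U$ is $O(r)$. In that case $\{|U|>m^\epsilon r\}$ is negligible for each $\epsilon>0$. All bounds are uniform in the design, $A$ and $\alpha$, and $C$ is a generic constant.

Put
$$d=\hat A-A,\qquad u=\frac d{1+d},\qquad b(a)=x_i'\tilde\beta(a),\qquad W=uy_i+(1-u)b(\hat A).$$
The center of (1.1) is $(1-B)y_i+BW$. Also $\theta_i=(1-B)y_i+\sqrt{AB}\,Z$, where $Z$ is standard normal and independent of $y$. So the interval covers $\theta_i$ exactly when
$$|\sqrt A\,Z-\sqrt B\,W|\le z\sqrt{\hat A/(1+d)}.\tag{A.2}$$
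For $A>0$ this reads $|Z-\sqrt\gamma W|\le z\sqrt{1+\gamma u}$. Consequently
$$\Delta:=\frac{P(\theta_i\in I_i)-(1-\alpha)}{z\phi(z)}=E\,G(\gamma u,\sqrt\gamma W),\tag{A.3}$$
where
$$G(t,\delta)=\frac{\Phi(z\sqrt{1+t}+\delta)+\Phi(z\sqrt{1+t}-\delta)-2\Phi(z)}{z\phi(z)}.$$

Let $\Gamma$ be an $m\times n$ matrix with orthonormal columns orthogonal to $X$. Choose it so that $\Gamma'V_0\Gamma=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\le\dots\le d_n$. The $d_j$ interlace the $D_j$, and $P_a=\Gamma(\Gamma'V_a\Gamma)^{-1}\Gamma'$.

Write $(\Gamma'y)_j^2=(A+d_j)\chi_j^2$, where the $\chi_j^2$ are independent $\chi^2_1$ variables, and put
$$\xi(a)=\frac{\tau(a)}2\sum_j\frac{A+d_j}{(a+d_j)^2}(\chi_j^2-1),\qquad Y=\frac{\xi(A)}{\sqrt\tau}.$$
Direct calculation gives
$$\{\log(h_iL_{\rm RE})\}'(a)=\frac{\xi(a)-(a-A)}{\tau(a)}+\lambda_i(a),\qquad E\,\xi(A)\xi(a)=\tau\ \text{ for all }a.\tag{A.4}$$
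Thus $Y$ has mean 0 and variance 1. Its $k$th cumulant is at most $k!(C/\sqrt m)^{k-2}$, so $Y$ is asymptotically standard normal.

**Lemma 1.** *We have $K_c'(s)<0$ for all $s>0$. For $s\ge\max(2,c)$,*
$$K_c(s)-(1-\alpha)\ge C^{-1}z\phi(z)c^2s^{-4},$$
*where $C$ is an absolute constant.*

**Lemma 2.** *For the factor (2.1), with $\nu=c$:*

*(a) $d$, $u$ and $W$ are $O_*(\sqrt\tau+\min\{\sqrt{c\tau},\,c\tau/A\})$;*

*(b) $\hat A/\sqrt\tau=R_{\nu'}(T')$, where $T'=s+Y+O_*(c\sqrt\tau)$ and $\nu'=\nu\{1+O_*(\sqrt{c\tau})\}$.*

*The same holds for any factor of fixed index $\nu$, with $c$ replaced by 1 in the bounds.*

**Lemma 3.** *Use the factor (2.1), and suppose $\varepsilon:=1/s=(1+\gamma)\sqrt\tau\le m^{-1/20}$. Then:*

*(a) $\Delta=M_4\gamma^4\tau^2+O\{c^2(1+\gamma)^3\tau^2+c^6\varepsilon^5\}$;*

*(b) in the balanced case, $\Delta=\Lambda_i\gamma+\tau^2(M_2\gamma^2+M_3\gamma^3+M_4\gamma^4)+O(c^6B^2\varepsilon^5)$.*

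### Proof of Theorem 1

*Case 1: $s\le m^{1/20}$.* The derivatives of $\log R_\nu(T)$ with respect to $T$ and $\log\nu$ are $(T^2+4\nu)^{-1/2}$ and $\nu/(R_\nu^2+\nu)$. Both are at most 1 when $\nu\ge1/4$. Lemma 2 therefore gives
$$\hat A/\sqrt\tau=R_c(s+Y)\{1+O_*(c\sqrt\tau)\}.$$
Moreover, $1/R_c(s+Y)\le4|Y|+2$ and $\tau^{-1/4}W=O_*(c^{1/2}m^{-1/4})$. By (A.2), outside a negligible event a miss implies
$$sZ^2>(1-m^{-0.24})z^2R_c(s+Y).\tag{A.5}$$
This is impossible if $s=0$, so assume $s>0$.

We use the following form of Cramér's theorem [Saulis and Statulevičius (1991), Lemma 2.3]. Suppose that the $k$th cumulant of a standardized variable $Y$ is at most $k!/L^{k-2}$ in absolute value for all $k\ge3$. Then, as $L\to\infty$,
$$P(\pm Y\ge x)/\Phi(-x)=1+O\{(1+x^3)/L\}\quad\text{uniformly for }0\le x\le L^{1/3}.$$
Apply this for $|x|\le\log m$, and use monotonicity beyond that range. Uniformly in real $x$,
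$$P(Y<x)\le(1+Cm^{-1/2}\log^3m)\Phi(x)+O(m^{-N}).$$
The normal hazard rate at $x\ge0$ is at most $1+x$. Hence, uniformly in $x\ge0$,
$$P\{Z^2>(1-m^{-0.24})x\}\le(1+Cm^{-0.24}\log^2m)P(Z^2>x)+O(m^{-N}).$$

Apply the last bound to (A.5) given $Y$. Then apply the previous one given $Z$, using that $R_c$ is increasing. We obtain
$$P(\theta_i\notin I_i^{\rm YL})\le(1+m^{-0.23})\{1-K_c(s)\}+O(m^{-N}).$$
By Lemma 1 and (A.1),
$$1-K_c(s)\le1-K_c(m^{1/20})\le\alpha(1-C^{-1}m^{-0.2}).$$
Since $\alpha\ge m^{-\kappa}$, the miss probability is less than $\alpha$ for large $m$.

*Case 2: $s>m^{1/20}$.* We have $M_4\ge c^2$ and $c^6\varepsilon^5=o\{(1+\gamma)^4\tau^2\}$. By Lemma 3(a), there is a constant $\eta>0$ such that $\Delta>0$ when $\gamma>1/\eta$ and $m$ is large. Together with Case 1 this proves (i).

If $\gamma\le1/\eta$, then $s\asymp\sqrt m$ and Lemma 3(a) gives $|\Delta|\le Cc^2/m^2$. Now (A.1) and $c\le z^2$ give (ii). ∎

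### Proof of Theorem 2

If $s\to s_0<\infty$, Lemma 2 gives
$$(Z,\ \hat A/\sqrt\tau,\ \tau^{-1/4}W,\ d)\Rightarrow(Z,\ R_\nu(s_0+Z'),\ 0,\ 0).\tag{A.6}$$
By (A.2), the coverage tends to $K_\nu(s_0)$ if $s_0>0$, which proves (i). It tends to 1 if $s_0=0$ and $\nu>0$. Part (ii) follows from Lemma 1, since $R_c>0$ and $R_c(s+Z')/s\to1$ as $s\to\infty$.

If $s\to\infty$, then $\gamma u=O_p(1/s)$ and $\gamma W^2=O_p(\sqrt\tau/s)$, so the coverage tends to $1-\alpha$. Every sequence of values of $s$ has a subsequence that converges in $[0,\infty]$. Also, $K_\nu$ increases with $\nu$. Together with (ii), these facts prove (iii) for $\nu\ge c$.

As $s\to\infty$, the variable $t=R_\nu(s+Z')/s-1$ equals $Z'/s+\nu/s^2+O(s^{-3})$ in every $L^k$. Since $G(t,0)=t-ct^2+O(|t|^3)$,
$$K_\nu(s)=1-\alpha+z\phi(z)(\nu-c)s^{-2}+o(s^{-2}).\tag{A.7}$$
If $\nu<c$, this is below $1-\alpha$ at some $s_0$. For large $m$ there is an $A$ with $s=s_0$, and (i) completes the proof. ∎

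### Proof of Theorem 3

(i) Choose $A$ so that $s=s_0>0$. The quantities $s$ and $Y$ are scale free and common to all areas. A union of $m$ negligible events is negligible, so Lemma 2 gives
$$\max_i\big|\sigma_i^2(\hat A_i)/\sigma_i^2(A)-R_\nu(s_0+Y)/s_0\big|\to0$$
in probability, where $\hat A_i$ is the estimate used for area $i$.

Given $y$, the $\theta_i$ are independent and normal with variances $\sigma_i^2(A)$. If all the ratios above are at most $1-\epsilon$, the conditional probability of covering every $\theta_i$ is at most $\{1-2\Phi(-z\sqrt{1-\epsilon})\}^m$. This tends to zero, because now $z^2\sim2\log m$.

The limit superior of the simultaneous coverage is therefore at most
$$P\{R_\nu(s_0+Z')\ge s_0\}=\Phi(\nu/s_0).$$
Let $s_0\to\infty$.

(ii) The prediction error divided by $\sigma_i(\hat A)$ has a symmetric law that is free of $\beta$. Let $Q_m(A)$ be the $1-\alpha$ quantile of its square. The bootstrap replaces $z^2$ by $Q_m(\hat A)$.

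Let $s\to s_0\in(0,\infty)$, let $r=R_1(s_0+Z')/s_0$, and let $H$ be the $\chi_1^2$ distribution function. By (A.6), $Q_m(A)\to Q(s_0)$, where $E\,H\{Q(s_0)r\}=1-\alpha$. Since $\tau(\hat A)/\tau\to1$ in probability, the extended continuous mapping theorem shows that the coverage tends to
$$K^*(s_0)=E\,H\{Q(s_0r)r\}.$$

Now let $s_0\to\infty$. We may restrict attention to $|Z'|\le s_0^{1/10}$, where $r$ is a smooth function of $Z'/s_0$ and $s_0^{-2}$. Thus $E\,H(xr)$ has an expansion in powers of $s_0^{-2}$ with coefficients smooth in $x$. Inverting this expansion and using (A.7), we get
$$Q(s_0)/z^2=1+(c-1)s_0^{-2}+c_2s_0^{-4}+o(s_0^{-4})$$
for a constant $c_2$.

Put $t=r-1$. Then $z^2H'(z^2r)=z\phi(z)\{1-2ct+O(t^2)\}$, and both $Et$ and $Et^2$ are asymptotic to $s_0^{-2}$. Hence
$$\begin{aligned}K^*(s_0)-(1-\alpha)&=(c-1)s_0^{-2}E\{z^2H'(z^2r)(r^{-1}-r)\}+o(s_0^{-4})\\&=z\phi(z)(c-1)s_0^{-2}E\{-2t+(1+4c)t^2\}+o(s_0^{-4})\\&=z^3\phi(z)(c-1)s_0^{-4}+o(s_0^{-4}).\end{aligned}$$
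If $z^2<3$, then $c<1$, and this is negative for large $s_0$. ∎

### Proof of Theorem 4

(i) In our normalization, $A\to\infty$ means that $\gamma$ and all the $D_j$ tend to zero. Write $y=V_A^{1/2}y_0$ with $y_0$ standard normal.

Since $\lambda_i>0$, the likelihood equation gives $y'P_{\hat A}^2y\le\operatorname{tr}P_{\hat A}$. Hence
$$0<1-u=1/(\hat A+D_i)\le C/|\Gamma'y|^2.$$
Also $W=u\{y_i-b(\hat A)\}+b(\hat A)$, where $|y_i-b(a)|\le C|\Gamma'y|$ and $|b(a)|\le C|y|$. Since $|G(t,\delta)|\le C(|t|+\delta^2)$, it follows that
$$|G(\gamma u,\sqrt\gamma W)|/\gamma\le C(1+|y|^2+|\Gamma'y|^{-2}).$$
The right side is uniformly integrable, because $n>4$.

As $\max_jD_j/a\to0$, we have $aP_a\to\Gamma\Gamma'$ and $a\lambda_i(a)\to2+mq_i/2$. The likelihood equation then gives, almost surely,
$$u\to u_0=1-n_0/S,\qquad W\to W_0=u_0\hat e+b.$$
Here $S=|\Gamma'y_0|^2\sim\chi^2_n$, and $b$ and $\hat e$ are the $i$th OLS fitted value and residual of $y_0$.

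The variable $b\sim N(0,q_i)$ is independent of $(S,\hat e)$, and $E(\hat e^2\mid S)=(1-q_i)S/n$. Therefore $\Delta/\gamma$ tends to
$$E(u_0-W_0^2)=1-\frac{n_0}{n-2}-q_i-\frac{1-q_i}n\Big(n-2n_0+\frac{n_0^2}{n-2}\Big)=\Lambda_i.\tag{A.8}$$

(ii) This is Lemma 3(b), since $\tau=2/n$ and $c^6B^2\varepsilon^5=c^6\varepsilon\,\gamma^2(1+\gamma)^2\tau^2$.

(iii) Necessity follows from (i). At the stated levels $2/3<c<8.5$, so $M_2>1$, $M_3>0$ and $M_4>1/2$. If $q_i\le p/m$, then $\Lambda_i\ge0$, and (3.1) is positive for large $m$ whenever $s\ge m^{1/20}$. Theorem 1(i) covers the remaining values of $A$. ∎

## Appendix B. Proofs of the lemmas

### Proof of Lemma 1

The function $R_c$ is the inverse of $v\mapsto v-c/v$ on $(0,\infty)$. Conditioning on $r=Z^2/z^2$ gives
$$1-K_c(s)=z\phi(z)\int_0^\infty r^{-1/2}e^{-z^2(r-1)/2}\,\Phi(T)\,dr,\qquad T=s(r-1)-\frac c{sr}.$$
Put $\omega=c/s^2$ and $M(r)=r^{-1/2}e^{-z^2(r-1)/2}\phi(T)$. Then
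$$-K_c'(s)=z\phi(z)\int_0^\infty\Big(r-1+\frac\omega r\Big)M(r)\,dr.$$
The integrand can change sign, but one integration by parts makes it positive.

Let
$$k=\frac{z^2}{2c}=2-\frac1{2c}\in(0,2),\qquad J(r)=1+\frac{\omega(kr+1)}{r^2}.$$
Differentiation gives
$$-\frac\omega c\frac{M'}M=r-1+\omega\Big(k+\frac{2-k}r-\frac1{r^2}\Big)-\frac{\omega^2}{r^3}.$$
Expanding the product $(r-1+\omega/r)J$ now shows that
$$\Big(r-1+\frac\omega r\Big)J=-\frac\omega c\frac{M'}M+\frac{\omega^2(kr+2)}{r^3}.$$
Multiply by $M/J$ and integrate by parts. We have $J'=-\omega(kr+2)/r^3$ and $J\ge1$, and $M$ vanishes at $0$ and $\infty$. The result is
$$-K_c'(s)=z\phi(z)\,\omega^2\int_0^\infty\frac{kr+2}{r^3J}\Big(1+\frac1{cJ}\Big)M\,dr>0.\tag{B.1}$$

Let $s\ge\max(2,c)$ and $|r-1|\le1/s$. Then $|T|\le3$, $z^2|r-1|\le4$ and $\omega\le1/2$. On this range the integrand in (B.1) is bounded below by an absolute constant. Hence $-K_c'(s)\ge C^{-1}z\phi(z)c^2s^{-5}$. Integrate from $s$ to $\infty$ and use $K_c(\infty)=1-\alpha$. ∎

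### Proof of Lemma 2

We treat (2.1), for which $|\lambda_i(a)-c/a|\le Cc/(a+D_i)$. The proof for a fixed index is the same.

The weights $\tau(a)(a+d_j)^{-2}/2$ decrease in $j$ and are at most $\rho^2/n$. Summation by parts, followed by the inequalities of Doob and Rosenthal, gives
$$\xi^*:=\sup_{a\ge0}|\xi(a)|\le\frac{\rho^2}n\max_k\Big|\sum_{j\le k}(A+d_j)(\chi_j^2-1)\Big|=O_*(\sqrt\tau).$$
Also $\tau(a)\le C(a+D_i)^2/m$. For large $m$, the derivative in (A.4) is therefore negative for large $a$, and a maximizer exists. Every maximizer satisfies
$$d=\xi(\hat A)+\tau(\hat A)\lambda_i(\hat A).\tag{B.2}$$
If $\hat A=0$, which requires $\nu=0$, the equality becomes "$\ge$".

If $d\le0$, then (B.2) gives $|d|\le\xi^*+Cc/m$. If $d>0$, it gives
$$d\le\xi^*+\frac{Cc}m(1+d)\Big(1+\frac1{\hat A}\Big)\le\xi^*+\frac{Cc}m\Big\{2+d+\frac1{\max(A,d)}\Big\}.$$
These inequalities prove (a) for $d$ and $u$. In particular, $|d|>1/2$ is negligible.

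On $\{a\ge0:|a-A|\le1/2\}$, the functions $\tau(a)$ and $g_i(a)$ and their derivatives of each order are $O(1/m)$. The same is true of the coefficients of $\xi(a)$ and $b(a)$. Each derivative of $\xi$ or $b$ is thus a centered sum of independent terms and is $O_*(\sqrt\tau)$. Integrating the next derivative shows that its supremum over this set is also $O_*(\sqrt\tau)$. This proves (a) for $W$.

Finally, divide (B.2) by $\sqrt\tau$. With $\hat s=\hat A/\sqrt\tau$ and $\nu'=\nu\tau(\hat A)/\tau$, it becomes $\hat s=T'+\nu'/\hat s$, where $T'$ is as in (b). If $\hat s=0$, it becomes $T'\le0$. In both cases $\hat s=R_{\nu'}(T')$. ∎

### Proof of Lemma 3(a)

Here $c^k\varepsilon\to0$ for every $k$, and Lemma 2 gives $u,W=O_*(\sqrt\tau)$. Since $|G|\le Cm^\kappa$, negligible events can be discarded in (A.3). Moments of $u$ and $W$ are taken outside such an event.

*Step 1: Expansion of $G$.* For $c|t|\le1/8$ and $c|\delta|\le1$, Taylor's formula gives
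$$\begin{aligned}G(t,\delta)={}&\psi(t)-\delta^2\{1+(1-2c)t+(2c^2-2c+\tfrac14)t^2\}-\tfrac13(c-1)\delta^4\\&+O\{c^6(|t|^5+\delta^2|t|^3+\delta^4|t|+\delta^6)\},\end{aligned}\tag{B.3}$$
where
$$\psi(t)=t-ct^2+\frac{8c^2+1}{12}t^3-\frac{8c^3+3c+1}{24}t^4.$$
We substitute $t=\gamma u=O_*(B\varepsilon)$ and $\delta^2=\gamma W^2=O_*(B\varepsilon^2)$. The remainder is then $O_*(c^6B^2\varepsilon^5)$.

*Step 2: Moments of $u$.* Let $a(x)=A+x/(1-x)$, so that $\hat A=a(u)$. Multiplying (B.2) by $1-u$ gives $u=F(u)$, where $F=\zeta+f$ and
$$\zeta(x)=(1-x)\xi(a(x)),\qquad f(x)=\tau\Big\{k_1(x)+\frac{c\gamma\,k_2(x)}{1+\gamma x}\Big\}.$$
With $a=a(x)$, the nonrandom functions here are
$$k_1(x)=(1-x)\frac{\tau(a)}\tau\Big\{2(1-x)+\tfrac12\operatorname{tr}(V_a^{-2})g_i(a)\Big\},\qquad k_2(x)=(1-x)^3\frac{\tau(a)}\tau.$$
Both have bounded derivatives for $(1+\gamma)|x|\le1/3$, and $k_2(0)=1$. Interlacing gives $\operatorname{tr}V_A^{-2}-\operatorname{tr}P_A^2=O(1)$. Thus $\tau k_1(0)=2\tau+g+O(\tau^2)$, where $g=g_i(A)$.

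As a function of $(1+\gamma)x$, the function $(1+\gamma)F$ and its first four derivatives are uniformly $O_*(\varepsilon)$. The contribution of $f$ to them is $O(c\varepsilon^2)$. Expand $u=F(u)$ by Taylor's formula and substitute it into itself. This yields the first four terms of Lagrange's inversion formula. For $\chi(x)=x^l$ with $1\le l\le4$,
$$\chi(u)=\sum_{k=1}^4\frac1k[x^{k-1}]\,\chi'(x)F(x)^k+O_*\{(1+\gamma)^{-l}\varepsilon^5\},\tag{B.4}$$
where $[x^j]$ extracts a Taylor coefficient at zero.

The $j$th cumulant of $\zeta(x)$ and its derivatives are $O(\tau^{j-1})$. Put $v=E\zeta^2$ and $w=E\zeta^3$. Taking expectations in (B.4) gives, with the same order of error,
$$E\chi(u)\approx\chi'(0)f(0)+\tfrac12[x]\chi'v+\Big\{\tfrac12[x]\chi'f^2+[x^2]\chi'\big(\tfrac13w+fv\big)+\tfrac34[x^3]\chi'v^2\Big\}.\tag{B.5}$$
By (A.4), $v(0)=\tau$ and $v'(0)=-2\tau$.

By linearity, apply (B.5) to $\chi(x)=\psi(\gamma x)$. The first two terms sum to
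$$\gamma\tau\{k_1(0)+c\gamma\}-\gamma\tau-c\gamma^2\tau=\gamma(\tau+g)+O(\gamma\tau^2).$$
The braces equal $\tau^2$ times a polynomial in $(c,\gamma)$ with bounded coefficients. Each of its monomials $c^j\gamma^l$ has $j<l\le4$.

The coefficient of $\gamma^4$ is found by replacing $f$ by $\tau c\gamma/(1+\gamma x)$, $v$ by $\tau$ and $w$ by 0. It equals
$$-c^2(c+1)+c\big(2c^2+2c+\tfrac54\big)-\tfrac18(8c^3+3c+1)=M_4.$$
Therefore
$$E\psi(\gamma u)=\gamma(\tau+g)+M_4\gamma^4\tau^2+O\{c^2(1+\gamma)^3\tau^2+c^3\varepsilon^5\}.\tag{B.6}$$

*Step 3: Terms containing $W$.* Let $\zeta_j=[x^j]\zeta$ and $b_j=[x^j](1-x)b(a(x))$. By (B.4),
$$u=\zeta_0+\zeta_0\zeta_1+f(0)+O_*(c\sqrt\tau\varepsilon^2).$$
Hence $W=W_1+W_2+O_*(c\sqrt\tau\varepsilon^2)$, where
$$W_1=\zeta_0y_i+b_0,\qquad W_2=\{\zeta_0\zeta_1+f(0)\}y_i+\zeta_0b_1=O_*(c\sqrt\tau\varepsilon).$$

By R1–R2, $P_A$ has bounded absolute row sums, and $dP_a/da=-P_a^2$. So $\zeta_0$ and $\zeta_1$ are centered quadratic forms in $y$ whose matrices have absolute row sums $O(1/m)$. The linear forms $b_0$ and $b_1$ have coefficients $O(1/m)$.

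By Wick's formula, a joint cumulant of $j\ge2$ of these four forms is $O(m^{1-j})$. A joint cumulant of $j$ of them together with at least one copy of $y_i$ is $O(m^{-j})$. It follows that
$$EW_1^2=\tau+g+O(\tau^2),\qquad EW_1W_2=O\{\tau^2+\tau f(0)\},\qquad EW_1^2\zeta_0=O(\tau^2).$$
Consequently
$$EW^2=\tau+g+O\{c^2(1+\gamma)^2\tau^2\},\qquad EW^2u=O\{c(1+\gamma)\tau^2\}.$$
Also, $EW^2u^2$ and $EW^4$ are $O(\tau^2)$. Insert these bounds and (B.6) in (B.3). The terms $\gamma(\tau+g)$ cancel, and (a) follows. ∎

### Proof of Lemma 3(b)

Write $q=q_i$, $\ell=mq/2$ and $\mu=\ell+c\gamma$. Now $y$ is standard normal and $\tau=2/n$. Define $S,\hat e,b,u_0,W_0$ from $y$ as in the proof of Theorem 4(i). Then $W=u\hat e+b$, and
$$\zeta=(1-x)\Big(\frac Sn-1\Big),\quad f=\tau\Big\{2+\ell+\frac{c\gamma(1-x)}{1+\gamma x}\Big\},\quad v=\tau(1-x)^2,\quad w=2\tau^2(1-x)^3.$$
The equation $u=F(u)$ is equivalent to
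$$u-u_0=\frac{2c\gamma(1-u)}{S(1+\gamma u)}.\tag{B.7}$$
By (A.8), $\Delta=\Lambda_i\gamma+E\{G-\gamma(u_0-W_0^2)\}$ exactly.

We first check that negligible events can still be discarded when $\gamma$ is small. We have $u_0<u<1$ and
$$u-u_0\le C\gamma(1+u_0^2).$$
This bound follows from (B.7) if $1+\gamma u\ge1/2$. Otherwise $u_0<u<-1/(2\gamma)$, so that $u-u_0\le|u_0|\le2\gamma u_0^2$.

By (B.3) and the bound on $|G|$, we also have $|G-t+\delta^2|\le Cm^{\kappa+1}(t^2+\delta^4)$ everywhere. Thus $|G-\gamma(u_0-W_0^2)|$ is at most $m^{\kappa+1}\gamma^2$ times a polynomial in $|u_0|,|\hat e|,|b|$. This polynomial has a bounded second moment for large $m$. A negligible event therefore contributes $O(\gamma^2m^{-N})=O(B^2\varepsilon^5)$.

Formula (B.5) gives $Eu=\tau(\mu+1)+O(c^2\sqrt\tau\varepsilon^3)$. With the errors stated in (B.4), it also gives
$$Eu^2\approx\tau+\tau^2\{\mu^2+1-2c\gamma(1+\gamma)\},\qquad Eu^3\approx\tau^2(3\mu-1),\qquad Eu^4\approx3\tau^2.$$
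Next,
$$\Omega:=E(W^2\mid S)=q+(1-q)u^2S/n=\ell\tau+u^2+u^3+O_*(c\tau^{3/2}\varepsilon),$$
and $E(W^4\mid S)=3\Omega^2+O_*(\tau^3)$. Hence, with errors that contribute $O(c^6B^2\varepsilon^5)$ to (B.3),
$$EW^2u\approx\tau^2\{(\ell+3)\mu+\ell+2\},\qquad EW^2u^2\approx\tau^2(\ell+3),\qquad EW^4\approx3\tau^2(\ell^2+2\ell+3).$$

The term $\gamma(u-W^2)$ of (B.3) remains. By (B.7),
$$E(u-W^2-u_0+W_0^2\mid S)=c\gamma\tau\cdot\frac{1-u}{1+\gamma u}\cdot\Big\{\frac nS-(1-q)(u+u_0)\Big\}.$$
The last two factors are, respectively,
$$1-(1+\gamma)u+\gamma(1+\gamma)u^2+O_*(\varepsilon^3)\qquad\text{and}\qquad1-3u+(2+\ell+2c\gamma)\tau+O_*(c\varepsilon^3).$$
Their product has mean
$$1+\tau\{1-3\ell+\gamma(3-\ell-2c)+\gamma^2(1-c)\}+O(c^2\varepsilon^3).$$

Collect all terms in (B.3). The terms $\pm c\gamma^2\tau$ cancel. Up to $O(c^6B^2\varepsilon^5)$, the quantity $\Delta-\Lambda_i\gamma$ equals $\tau^2$ times
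$$\begin{aligned}&c\gamma^2\{1-3\ell+\gamma(3-\ell-2c)+\gamma^2(1-c)\}-c\gamma^2\{\mu^2+1-2c\gamma(1+\gamma)\}\\&\quad+\tfrac1{12}(8c^2+1)(3\mu-1)\gamma^3-\tfrac18(8c^3+3c+1)\gamma^4+(2c-1)\{(\ell+3)\mu+\ell+2\}\gamma^2\\&\quad-(2c^2-2c+\tfrac14)(\ell+3)\gamma^3-(c-1)(\ell^2+2\ell+3)\gamma^2.\end{aligned}$$
Substituting $\mu=\ell+c\gamma$ reduces this to $M_2\gamma^2+M_3\gamma^3+M_4\gamma^4$. ∎
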